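\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rmrk}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Polynomial-Time Near-Oracle Estimation of Random Signals with Long Unknown Blocks under Arbitrary Matrices, with Application to Single-Snapshot MIMO Channels}
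\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that long blocks with random signs make sparse estimation tractable for every matrix $\bA$, from one measurement vector and with the block partition unknown. The signal $\bx^\star\in\mathbb{R}^N$ has independent centered sub-Gaussian components, whose unknown standard deviations are constant, or unimodal, on each block. Suppose that every block has half-power width at least $C\varepsilon^{-11}\log^3(N\rho/\varepsilon)$, where $\rho$ is a known bound on the signal-to-noise ratio. Then, with high probability, a randomized polynomial-time algorithm estimates $\bA\bx^\star$ with squared error at most $\varepsilon N$ noise variances above the risk of the Wiener filter that knows all the standard deviations. Without noise, such a signal with $k$ nonzero components is recovered exactly if any $k+\varepsilon N+1$ columns are linearly independent. Their condition number and the dynamic range of the signal then play the role of $\rho$. This rank condition is nearly optimal when $k$ is proportional to $N$. We also show that the associated sparse approximation problem becomes NP-hard if the signs are fixed, and we apply the main result to MIMO channel estimation from one snapshot with an arbitrary array.
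\end{abstract}

\section{Introduction}
The nonzero components of many signals occur in runs whose positions are not known in advance. When the runs follow a known partition, the mixed $\ell_2/\ell_1$ norm is the standard penalty \cite{SPH,EM}. The latent optimally partitioned (LOP)-$\ell_2/\ell_1$ penalty \cite{KK} and its nonconvex variants \cite{Furuhashi} instead learn the partition through a latent vector of scales. Kuroda, Cavalcante, and Yukawa \cite{KCY} argue that a good block consists of components of similar magnitudes, and they give a condition under which the LOP penalty of a given vector selects such blocks. They then use the penalty for angular power spectrum (APS) estimation, where the columns of the matrix are strongly correlated. Their work raises the following question. Can blocks of similar magnitudes be exploited as well as by an oracle that knows them, efficiently, and for a matrix over which one has no control?

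The known guarantees rely on further structure. Those for mixed norms and model-based algorithms assume Gaussian or restricted isometry matrices \cite{SPH,EM,BCDH}, and classical average-case results assume incoherence \cite{CP}. For a Gaussian matrix and long known blocks, message passing with James--Stein shrinkage needs about $k$ measurements for $k$ nonzeros out of $N$, while the mixed norm needs about $k(2-k/N)$ \cite{DJM}. Subspace methods need only a rank condition on the matrix if $k$ measurement vectors are available \cite{LBJ}. Arbitrary matrices can also be handled for a random support, with bounds polynomial in $k$ \cite{CMS}. Sparse Bayesian learning (SBL) \cite{Tipping} has block versions for unknown partitions \cite{ZR,SLR}, but its objective is nonconvex. Its analyses in \cite{WR,KM} use multiple measurement vectors, and they concern orthogonal sources or the global optimizer.

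Our first goal is to answer the question for \emph{every} matrix, using \emph{one} measurement vector. We assume that the components are independent and centered, for example fixed magnitudes with random signs, and that the blocks have at least polylogarithmic length. Theorem~\ref{theo:main} shows that a dithered iteration on the latent scales comes within $\varepsilon N$ of the prediction risk of the oracle Wiener filter. Theorem~\ref{theo:sparse} deduces sparse approximation for every matrix, and exact recovery when any $k+\varepsilon N+1$ columns are independent. The conditioning of these columns affects the required block length only through its logarithm. Proposition~\ref{prop:hard} shows that the randomness of the signs cannot be dropped from the sparse approximation result. Because of the term $\varepsilon N$, these results are aimed at the regime in which $k$ is proportional to $N$. To our knowledge, they are the first guarantees of this kind for a single measurement vector.

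Our second goal is to apply the theory to the channel model of \cite{KCY}. Corollary~\ref{coro:mimo} shows that, for an APS made of wide clusters on a grid of $N$ angles, one snapshot suffices to come within $\varepsilon N$ noise variances of the channel estimation error attainable with the true APS.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Index sets in subscripts denote subvectors and submatrices. The $n$th column of $\bA$ is $\bm a_n$, and $\bA_{\cS}:=(\bm a_n)_{n\in\cS}$. A \emph{block} is a set of consecutive indices. Running times count operations on real numbers.

\subsection{Signals with long unknown blocks and the oracle}
We observe
\begin{align}
\label{eq:model}
\by=\bA\bx^\star+\bm w,\qquad x_n^\star=\sigma_n\xi_n,\quad w_m=\xi_{N+m},
\end{align}
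where $\bA\in\mathbb{R}^{M\times N}$ is known and $\bs\in[0,\infty)^N$ is unknown. The components of $\bxi\in\mathbb{R}^{N+M}$ are independent, with mean $0$, variance $1$, and $\mathbb{E}\exp(\xi_i^2/K^2)\le2$ for a fixed $K\ge2$. Gaussian variables and random signs qualify with $K=2$. The noise level is taken as known and normalized to one. By rescaling $\bs$, we also assume $\|\bA\|\le1$. The symbols $c,C$ denote positive constants that depend only on $K$.

\begin{defi}
The vector $\bs$ is \emph{$\ell$-clustered} if its support is a disjoint union of blocks such that, on each block, $\bs$ is unimodal and $\sigma_n^2$ is at least half of its maximum over the block for at least $\ell$ indices $n$.
\end{defi}

The basic example is a vector that is constant on disjoint blocks of length at least $\ell$ and zero elsewhere. The positions, gaps, and levels are arbitrary. If $\bs$ is $\ell$-clustered and $\max_n\sigma_n^2\le\rho$, then:
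\begin{enumerate}
\item[(P1)] Each $n\in\supp(\bs)$ lies in a block of at least $\ell$ indices $m$ that all satisfy $\sigma_m^2\ge\sigma_n^2/2$.
\item[(P2)] The sequence $(\log(1+\sigma_n^2))_n$ has total variation at most $(2N/\ell)\log(1+\rho)$.
\end{enumerate}
Indeed, superlevel sets of a unimodal sequence are blocks, and there are at most $N/\ell$ unimodal pieces.

The covariance of $\by$ is $\bR_\star:=\bI+\bA\diag(\bs)^2\bA^\T$. An oracle that knows $\bs$ estimates $\bA\bx^\star$ by the Wiener filter $(\bI-\bR_\star^{-1})\by$, whose mean squared error is
\begin{align}
\label{eq:oracle}
d_\star:=\tr(\bI-\bR_\star^{-1})\le|\supp(\bs)|.
\end{align}
No linear estimator has a smaller mean squared error. If $\bxi$ is Gaussian, no estimator does.

\subsection{Latent scales and known inequalities}
For a positive diagonal matrix $\bG$ and $\bR=\bI+\bA\bG\bA^\T$,
\begin{align}
\label{eq:ridge}
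\by^\T\bR^{-1}\by=\min_{\bx}\Bigl\{\|\by-\bA\bx\|^2+\sum_n x_n^2/\Gamma_{nn}\Bigr\},
\end{align}
with minimizer $\bG\bA^\T\bR^{-1}\by$. Least squares with the LOP penalty minimizes \eqref{eq:ridge} plus a multiple of $\tr\bG$, subject to a bound on the total variation of the scales \cite{KK}. SBL adds $\log\det\bR$ instead, which adapts the price of each scale to the matrix. We use the latter term.

We need two results from \cite[Theorem 1.1 and Corollary 2.4]{RV}. For a fixed nonzero square matrix $\bQ$ and $a>0$,
\begin{multline}
\label{eq:HW}
\mathbb{P}\bigl(|\bxi^\T\bQ\bxi-\tr\bQ|>a\bigr)\\
\le2\exp\bigl(-c\min\{a^2/\|\bQ\|_{\mathrm F}^2,\ a/\|\bQ\|\}\bigr).
\end{multline}
For any fixed nonzero matrix $\bQ$ and vector $\bm b$,
\begin{align}
\label{eq:SB}
\mathbb{P}\bigl(\|\bQ\bxi+\bm b\|<\tfrac12\|\bQ\|_{\mathrm F}\bigr)
\le2e^{-c\|\bQ\|_{\mathrm F}^2/\|\bQ\|^2}.
\end{align}
Both hold for subvectors of $\bxi$ as well.

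\section{Theoretical guarantees for estimation with an arbitrary matrix}
\subsection{Proposed algorithm}
Given $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and $\rho\ge1$, set
\begin{gather*}
\beta:=\frac{\varepsilon}{12},\quad \lambda:=\frac{16}{\beta},\quad
\Lambda:=\log\frac{N\rho}{\beta\delta},\quad \tau:=\frac{\beta}{16\sqrt\Lambda},\\
T:=\Bigl\lceil\frac{64\Lambda}{\beta^3}\Bigr\rceil,\quad
L:=\Bigl\lceil\frac{16\Lambda}{\beta}\Bigr\rceil,\quad
h:=\Bigl\lceil\frac{C_0\Lambda^2}{\beta^8}\Bigr\rceil,
\end{gather*}
where $C_0$ is a sufficiently large constant depending on $K$. Split $\{1,\ldots,N\}$, from left to right, into blocks $\cC_1,\ldots,\cC_J$ of lengths $h_j\in[h,2h]$. We call them \emph{cells}. They need not be aligned with the blocks of $\bs$.

A \emph{state} $\bg\in(0,\infty)^J$ assigns one scale to each cell. Let $\bG$ be diagonal with $\Gamma_{nn}=\gamma_j$ for $n\in\cC_j$, and define
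\begin{align*}
\bR&:=\bI+\bA\bG\bA^\T,& \bm u&:=\bG^{1/2}\bA^\T\bR^{-1}\by,\\
\bP&:=\bG^{1/2}\bA^\T\bR^{-1}\bA\bG^{1/2},& p_j&:=\tr(\bP_{\cC_j,\cC_j})/h_j,\\
q_j&:=\|\bm u_{\cC_j}\|^2/h_j,& g_j&:=p_j-q_j.
\end{align*}
Note that $\bm O\preceq\bP\preceq\bI$ and that $p_j$ does not depend on $\by$. Algorithm~\ref{alg:main} descends on
\begin{align*}
F(\bg):=\log\det\bR+\by^\T\bR^{-1}\by-4\beta\sum_jh_j\log\gamma_j .
\end{align*}
Cell $j$ is \emph{guarded from the right} if $j+L\le J$ and $\gamma_i>2\gamma_j$ for all $i=j+1,\ldots,j+L$. Guarding from the left is defined symmetrically, and a cell is \emph{guarded} if either holds.

\begin{algorithm}[t]
\caption{Dithered descent on the latent scales}
\label{alg:main}
$\bg^{(1)}\leftarrow(\rho,\ldots,\rho)$\;
\For{$t=1,\ldots,T$}{
Compute all $p_j$, $q_j$, and the guarded cells at $\bg^{(t)}$\;
\For{$j=1,\ldots,J$}{
$z_j\leftarrow\sqrt{q_j}+\tau\omega_j^{(t)}$ with a fresh $\omega_j^{(t)}\sim\mathcal N(0,1)$\;
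\uIf{$p_j-z_j^2<2\beta$ {\rm and} $\gamma_j^{(t)}<\rho$}{$\gamma_j^{(t+1)}\leftarrow e^{\beta/2}\gamma_j^{(t)}$ (raise)\;}
\uElseIf{$p_j-z_j^2>6\beta$ {\rm and $j$ is not guarded}}{$\gamma_j^{(t+1)}\leftarrow e^{-\beta/2}\gamma_j^{(t)}$ (lower)\;}
\Else{$\gamma_j^{(t+1)}\leftarrow\gamma_j^{(t)}$\;}
}}
Choose $t\le T$ minimizing $F(\bg^{(t)})-F(\bg^{(t+1)})$\;
\Return{the matrices $\hat\bG,\hat\bR$ of $\bg^{(t)}$ and $\hat\bx:=\hat\bG\bA^\T\hat\bR^{-1}\by$}
\end{algorithm}

\subsection{Main result}
\begin{theo}
\label{theo:main}
Let $\bA$ be any matrix with $\|\bA\|\le1$, and let $\by$ follow \eqref{eq:model}. Suppose that $\bs$ is $\ell$-clustered, $\max_n\sigma_n^2\le\rho$, and
\begin{align}
\label{eq:length}
N\ge\ell\ge C\varepsilon^{-11}\log^3\frac{N\rho}{\varepsilon\delta}.
\end{align}
Then Algorithm~\ref{alg:main} runs in time polynomial in $M$ and $N$. With probability at least $1-\delta$ over $\bxi$ and the dither,
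\begin{gather}
\label{eq:pred}
\|\bA\hat\bx-\bA\bx^\star\|^2\le d_\star+\varepsilon N,\\
\label{eq:cov}
\|\hat\bR^{-1/2}\bR_\star\hat\bR^{-1/2}-\bI\|_{\mathrm F}^2\le\varepsilon N,\\
\label{eq:dom}
\sigma_n^2\le(192/\varepsilon)\,\hat\Gamma_{nn}\quad(n=1,\ldots,N).
\end{gather}
\end{theo}

\begin{rmrk}
The idea of the proof is as follows. If $\by\by^\T$ were equal to $\bR_\star$, every stationary point of the SBL objective would reproduce $\bR_\star$ (cf.\ \cite{WR}). With one vector, this argument survives at states in which no scale is far too small. Three features of the algorithm keep it among those states.
\begin{enumerate}
\item[i)] A cell is lowered only if $p_j>6\beta$, so that its own signal is visible in $q_j$. Keeping all leverages away from zero is in the spirit of Forster's rescaling \cite{Forster}.
\item[ii)] The state depends on $\by$ and could conceal the signal of a cell. The dither limits what the state can learn about any one cell. This device comes from adaptive data analysis \cite{Dwork}, and we use the composition rule for Gaussian noise from differential privacy \cite{Mironov}.
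\item[iii)] A cell at the edge of a block may contain only one active component. The guard ties its scale to the interior of the block, although the edges are never located.
\end{enumerate}
\end{rmrk}

\begin{rmrk}
The theorem concerns Algorithm~\ref{alg:main}, not the convex LOP penalty. The exponent $11$ and the constants have not been optimized, and we make no claim about small problem sizes. The error is measured on $\bA\bx^\star$ because, for a general matrix, $\bx^\star$ cannot be located: two blocks may have identical columns.
\end{rmrk}

\subsection{Proof of Theorem~\ref{theo:main}}
We choose $C$ in \eqref{eq:length} so that
\begin{align}
\label{eq:ell}
\ell\ge2048\,h\Lambda/\beta^3\ge4hL+2h.
\end{align}
Then $T\le N$, and each round requires only the inversion of $\bR$ and matrix products. This proves the claim on the running time. We use $e^\Lambda\ge24$ and $J\le N/h$ throughout.

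Since $\bR\succeq\bI$ and $\|\bm a_n\|\le1$, we have $p_j\le\gamma_j$. Hence a cell is lowered only if $\gamma_j>6\beta$, and every state of the algorithm lies in the finite set
\begin{align*}
\mathcal G:=\bigl(\{\rho e^{-i\beta/2}\mid i=0,1,\ldots\}\cap[\beta,\rho]\bigr)^J .
\end{align*}
Its size is at most $(1+2\Lambda/\beta)^J\le e^{3\Lambda N/h}$.

Let $\mathcal E$ be the event that $|\tau\omega_j^{(t)}|\le\beta/4$ for all $j$ and $t$. Since $8NT/\delta\le e^{7\Lambda}$, its complement has probability at most $2NTe^{-8\Lambda}\le\delta/4$. On $\mathcal E$, for every $b>0$,
\begin{align}
\label{eq:dither}
\begin{aligned}
p_j-z_j^2\ge b\ &\Rightarrow\ g_j\ge b-\beta,\\
p_j-z_j^2\le b\ &\Rightarrow\ g_j\le b+\beta.
\end{aligned}
\end{align}
Indeed, if $\min\{q_j,z_j^2\}\le1$, then $|z_j^2-q_j|\le\beta/2+\beta^2/16\le\beta$. Otherwise both $g_j$ and $p_j-z_j^2$ are negative.

\begin{lemm}
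\label{lemm:descent}
On $\mathcal E$, the cells that move in the round selected by Algorithm~\ref{alg:main} satisfy
\begin{align*}
\sum_{j\ \mathrm{moves}}h_j\dist(g_j,[3\beta,5\beta])\le\beta N/\lambda.
\end{align*}
\end{lemm}
\begin{proof}
Consider any round, leading from $\bg$ to $\bg'$, and put $a_j:=\log(\gamma_j'/\gamma_j)$. We use the usual SBL majorization \cite{WN}. By concavity, $\log\det\bR$ increases by at most $\sum_jh_jp_j(e^{a_j}-1)$. Inserting the old minimizer $\bG^{1/2}\bm u$ into \eqref{eq:ridge} shows that $\by^\T\bR^{-1}\by$ increases by at most $\sum_jh_jq_j(e^{-a_j}-1)$. Thus $F(\bg')-F(\bg)\le\sum_jh_jD_j$, where
\begin{align*}
D_j:=p_j(e^{a_j}+e^{-a_j}-2)+g_j(1-e^{-a_j})-4\beta a_j .
\end{align*}
For a moving cell, $|a_j|=\beta/2$, so the first term is at most $2a_j^2=\beta|a_j|$. If the cell is raised, then $g_j\le3\beta$ by \eqref{eq:dither}, and $a_j/2\le1-e^{-a_j}\le a_j$ gives $D_j\le-(3\beta-g_j)a_j/2$. If it is lowered, then $g_j\ge5\beta$, and $1-e^{-a_j}\le-|a_j|$ gives $D_j\le-(g_j-5\beta)|a_j|$. Therefore
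\begin{align*}
F(\bg)-F(\bg')\ge\frac\beta4\sum_{j\ \mathrm{moves}}h_j\dist(g_j,[3\beta,5\beta]).
\end{align*}
On $\mathcal G$, the last two terms of $F$ are smallest at $\bg^{(1)}$, and $0\le\log\det\bR\le N\log(1+\rho)\le N\Lambda$. The total decrease is thus at most $N\Lambda$. The decrease in the selected round is at most $N\Lambda/T\le\beta^3N/64$, and the claim follows.
\end{proof}

\begin{lemm}
\label{lemm:guard}
In every state of $\mathcal G$, the guarded cells contain at most $\beta N$ indices in total.
\end{lemm}
\begin{proof}
We may assume $J>L$. Divide the cells into at most $2J/L$ runs of at most $L$ consecutive cells. Within a run, the scales of successive cells guarded from the right more than double. A run therefore contains at most $1+\log_2(\rho/\beta)\le2\Lambda$ of them, and the same holds from the left. The guarded cells thus contain at most $(2J/L)\cdot4\Lambda\cdot2h\le16\Lambda N/L\le\beta N$ indices.
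\end{proof}

Call a state \emph{safe} if $\sigma_n^2\le\lambda\Gamma_{nn}$ for all $n$, and put $v_j:=\min_{n\in\cC_j}\sigma_n^2$. The next lemma is the main step.

\begin{lemm}
\label{lemm:safe}
With probability at least $1-\delta/2$, the event $\mathcal E$ holds and all the states $\bg^{(1)},\ldots,\bg^{(T)}$ are safe.
\end{lemm}
\begin{proof}
Call a lowering of cell $i$ \emph{premature} if it starts from a state with $\gamma_i\le\beta v_i$.

\emph{Step 1: the states are safe until a premature lowering has been made.} Suppose that there is none before round $t$. Then $\bg^{(1)},\ldots,\bg^{(t)}$ satisfy $\gamma_i\ge\beta v_i/2$ for every $i$. Fix $n\in\cC_j$ with $\sigma_n>0$, and take the block given by (P1). By \eqref{eq:ell}, it extends at least $2hL$ indices beyond $\cC_j$ on one side, so it contains the $L$ nearest cells on that side. Each of these cells $i$ has $v_i\ge\sigma_n^2/2$, and hence $\gamma_i\ge\beta\sigma_n^2/4$. Whenever cell $j$ is lowered, it is not guarded, so $\gamma_j\ge\gamma_i/2$ for one such $i$. After the move, $\gamma_j\ge\beta\sigma_n^2/16$. Initially $\gamma_j=\rho\ge\sigma_n^2$. Thus $\bg^{(1)},\ldots,\bg^{(t)}$ are safe.

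\emph{Step 2: reduction to one cell.} For the analysis, modify the algorithm by replacing every $\sqrt{q_j}$ with $0$ in rounds whose state is not safe. By Step 1, the original and modified runs agree up to and including the first round with a premature lowering. The \emph{record} of a run is the list of its vectors $(z_j)_j$ over all $T$ rounds. The states are functions of the record, and they depend on the input $\by$ only through it.

Let $\mathbb P'$ be the joint law of $\bxi$ and the record of the modified run on $\by$. Let $\mathcal F_i$ be the event that $\|\bxi_{\cC_i}\|^2\le4h$ and that, for some $t\le T$, the state $\bg^{(t)}$ is safe and satisfies
\begin{align}
\label{eq:bad}
\gamma_i\le\beta v_i,\qquad p_i>6\beta,\qquad q_i\le p_i .
\end{align}
Here $q_i$ is always computed from the true $\by$, which is a function of $\bxi$. On $\mathcal E$, a first premature lowering at cell $i$ implies \eqref{eq:bad} by \eqref{eq:dither}. Also, $\mathbb P(\|\bxi_{\cC_i}\|^2>4h)\le2e^{-ch}$ by \eqref{eq:HW}. So the probability that $\mathcal E$ holds and a premature lowering occurs is at most
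\begin{align}
\label{eq:union}
2Ne^{-ch}+\sum_i\mathbb P'(\mathcal F_i).
\end{align}

\emph{Step 3: a run that does not see cell $i$.} Let $\mathbb Q_i$ be the joint law of $\bxi$ and the record of the modified run on
\begin{align*}
\by^{(i)}:=\by-\bA_{\cC_i}\bx^\star_{\cC_i}.
\end{align*}
Under $\mathbb Q_i$, the vector $\bxi_{\cC_i}$ is independent of the record and the other components of $\bxi$, taken jointly. Condition on these, and fix a round whose state is safe and satisfies the first two inequalities in \eqref{eq:bad}. For the true $\by$,
\begin{align*}
\bm u_{\cC_i}=\bQ\bxi_{\cC_i}+\bm b,\qquad
\bQ:=\gamma_i^{-1/2}\bP_{\cC_i,\cC_i}\diag(\bs_{\cC_i}),
\end{align*}
where $\bQ$ and $\bm b$ are now fixed. Safety gives $\|\bQ\|^2\le\lambda$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|\bQ\|_{\mathrm F}^2\ge\frac{v_i}{\gamma_i}\|\bP_{\cC_i,\cC_i}\|_{\mathrm F}^2
\ge\frac{h_ip_i^2}{\beta}>6h_ip_i>36\beta h .
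\end{align*}
Hence $q_i\le p_i$ forces $\|\bm u_{\cC_i}\|<\frac12\|\bQ\|_{\mathrm F}$, and $\|\bQ\|_{\mathrm F}^2/\|\bQ\|^2\ge\beta^2h$. By \eqref{eq:SB} and a union bound over the rounds,
\begin{align}
\label{eq:decoupled}
\mathbb Q_i(\mathcal F_i)\le2Te^{-c\beta^2h}.
\end{align}

\emph{Step 4: change of measure.} Fix $\bxi$ with $\|\bxi_{\cC_i}\|^2\le4h$. Given the earlier rounds, $(z_j)_j$ is Gaussian with covariance $\tau^2\bI$ under both laws. Let $\bm d_t$ be the difference of its two means in round $t$. It vanishes if the state is not safe. In a safe state, replacing $\by^{(i)}$ by $\by$ changes $\bm u$ by $\bP$ times a vector of squared norm $\|\bx^\star_{\cC_i}\|^2/\gamma_i\le4\lambda h$. The triangle inequality in each cell then gives $\|\bm d_t\|^2\le4\lambda$. Given $\bxi$, the likelihood ratio of the record is
\begin{align*}
Z=\prod_{t=1}^T\exp\Bigl(\frac{\bm d_t^\T\bm\omega^{(t)}}{\tau}-\frac{\|\bm d_t\|^2}{2\tau^2}\Bigr),
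\end{align*}
where $\bm\omega^{(t)}$ is the dither under $\mathbb Q_i$. The vector $\bm d_t$ is determined by $\bxi$ and the earlier rounds, so the $t$th factor has conditional second moment $\exp(\|\bm d_t\|^2/\tau^2)$. Thus $\mathbb E_{\mathbb Q_i}[Z^2\mid\bxi]\le\exp(4\lambda T/\tau^2)$. The norm bound on $\bxi_{\cC_i}$ is part of $\mathcal F_i$, so the Cauchy--Schwarz inequality and \eqref{eq:decoupled} yield
\begin{align*}
\mathbb P'(\mathcal F_i)^2\le2T\exp\bigl(4\lambda T/\tau^2-c\beta^2h\bigr).
\end{align*}
We have $4\lambda T/\tau^2\le2^{21}\Lambda^2/\beta^6$, whereas $\beta^2h\ge C_0\Lambda^2/\beta^6$. For large $C_0$, \eqref{eq:union} is therefore at most $\delta/4$. Adding the probability that $\mathcal E$ fails completes the proof.
\end{proof}

For a fixed state, put $r_j:=v_j/\gamma_j$ and $m_n:=\mathbb E u_n^2$, and let
\begin{align*}
\bm B:=\bR^{-1/2}\bR_\star\bR^{-1/2},\qquad\Delta:=\|\bm B-\bI\|_{\mathrm F}^2 .
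\end{align*}
These are deterministic functions of the state. If the state is safe, then $\bR_\star\preceq\lambda\bR$, so $\mathbb E\bm u\bm u^\T\preceq\lambda\bP\preceq\lambda\bI$. In particular,
\begin{align}
\label{eq:bounded}
|1-r_j|\le\lambda,\qquad|P_{nn}-m_n|\le\lambda .
\end{align}

\begin{lemm}
\label{lemm:uniform}
With probability at least $1-\delta/2$, every safe state in $\mathcal G$ satisfies
\begin{gather}
\label{eq:unif1}
\sum_j(1-r_j)\sum_{n\in\cC_j}(u_n^2-m_n)\le\beta N,\\
\label{eq:unif2}
\|\bA\bG^{1/2}\bm u-\bA\bx^\star\|^2\le d_\star+\Delta+\beta N .
\end{gather}
\end{lemm}
\begin{proof}
Fix a safe state. The left side of \eqref{eq:unif1} is a centered quadratic form in $\bxi$, whose matrix has rank at most $N$ and norm at most $\lambda^2$. The vector in \eqref{eq:unif2} equals
\begin{align*}
\bm w-\bR^{-1}\by=(\bI-\bR^{-1})\bm w-\bR^{-1}\bA\bx^\star .
\end{align*}
It lies in the range of $\bA$ and has covariance at most $(1+\lambda)\bI$. Its squared norm is thus also a quadratic form of rank at most $N$ and norm at most $\lambda^2$. The mean of this form is
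\begin{multline*}
\tr(\bI-2\bR^{-1}+\bR^{-1}\bR_\star\bR^{-1})\\
=d_\star+\tr\bigl[\bR^{-1}(\bm B^{-1}-2\bI+\bm B)\bigr]\le d_\star+\Delta,
\end{multline*}
because $\bR^{-1}\preceq\bm B$ and $\bm B^{-1}-2\bI+\bm B\succeq\bm O$. By \eqref{eq:HW}, each of the two inequalities fails with probability at most $2e^{-c\beta^6N}$. The union bound over $\mathcal G$ gives $4\exp(3\Lambda N/h-c\beta^6N)$. Since $N\ge h$, this is at most $\delta/2$ for large $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Work on the events of Lemmas~\ref{lemm:safe} and~\ref{lemm:uniform}, and consider the selected round. Its state is safe, which is \eqref{eq:dom}. Substituting $\bR-\bR_\star=\sum_n(\Gamma_{nn}-\sigma_n^2)\bm a_n\bm a_n^\T$ for one of the two factors in $\Delta=\tr[(\bR^{-1}(\bR-\bR_\star))^2]$ gives
\begin{align}
\label{eq:identity}
\Delta=\sum_n\bigl(1-\sigma_n^2/\Gamma_{nn}\bigr)(P_{nn}-m_n).
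\end{align}
Let $V_j$ be the total variation of $\log(1+\sigma_n^2)$ within $\cC_j$. For $n\in\cC_j$, the inequality $a-b\le a\log(a/b)$ gives
\begin{align*}
0\le\frac{\sigma_n^2}{\gamma_j}-r_j\le\frac{1+\sigma_n^2}{\gamma_j}\,V_j\le2\lambda V_j .
\end{align*}
By \eqref{eq:bounded}, (P2), and \eqref{eq:ell}, replacing $\sigma_n^2/\Gamma_{nn}$ by $r_j$ changes \eqref{eq:identity} by at most $4\lambda^2h\cdot2N\Lambda/\ell\le\beta N$. Combining this with \eqref{eq:unif1}, we obtain
\begin{align}
\label{eq:reduced}
\Delta\le2\beta N+\sum_jh_j(1-r_j)g_j .
\end{align}
We bound $(1-r_j)g_j$ in four exhaustive cases, using \eqref{eq:dither}.
\begin{enumerate}
\item[a)] If $2\beta\le p_j-z_j^2\le6\beta$, then $\beta\le g_j\le7\beta$, and the product is at most $7\beta$.
\item[b)] If $p_j-z_j^2<2\beta$ and $\gamma_j=\rho$, then $0\le r_j\le1$ and $g_j\le3\beta$, and the product is at most $3\beta$.
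\item[c)] If $p_j-z_j^2>6\beta$ and the cell is guarded, then $0<g_j\le1$, and the product is at most $1$.
\item[d)] If the cell moves, then the product is at most $5\beta+\lambda\dist(g_j,[3\beta,5\beta])$ by \eqref{eq:bounded}.
\end{enumerate}
By Lemmas~\ref{lemm:descent} and~\ref{lemm:guard}, the sum in \eqref{eq:reduced} is at most $7\beta N+\beta N+\beta N$. Hence $\Delta\le11\beta N$, which proves \eqref{eq:cov}. Finally, \eqref{eq:pred} follows from \eqref{eq:unif2} and $12\beta=\varepsilon$.
\end{proof}

\section{Sparse solutions and exact recovery}
We now turn to noiseless measurements. The first assertion below holds for every matrix.

\begin{theo}
\label{theo:sparse}
Let $\|\bA\|\le1$ and $\by=\bA\bx^\star$, with $\bx^\star$ as in \eqref{eq:model}. Suppose that $\bs\in[0,1]^N$ is $\ell$-clustered, with support $\cS$ of size $k\ge1$. Let $\varepsilon,\zeta\in(0,1]$ and $\delta\in(0,1/2]$ satisfy
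\begin{align*}
N\ge\ell\ge C\varepsilon^{-11}\log^3\frac{N}{\varepsilon\delta\zeta}.
\end{align*}
A randomized polynomial-time algorithm, given $(\bA,\by,\varepsilon,\delta,\zeta)$, returns $\tilde\bx$ such that the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[i)] $|\supp(\tilde\bx)|\le k+\varepsilon N$ and $\|\bA\tilde\bx-\by\|\le\zeta\|\bxi_\cS\|$.
\item[ii)] Suppose in addition that $\|\bA\bx\|\ge\nu\|\bx\|$ whenever $|\supp(\bx)|\le k+\varepsilon N+1$, and that $\zeta<\nu\min_{n\in\cS}\sigma_n$. Then $\tilde\bx=\bx^\star$.
\end{enumerate}
\end{theo}
\begin{proof}
Put $\lambda':=768/\varepsilon$ and $s:=\zeta/(2N\sqrt{\lambda'})$. Add standard Gaussian noise to $\by/s$. The result follows \eqref{eq:model} with $\bs/s$ in place of $\bs$. Run Algorithm~\ref{alg:main} on it with accuracy $\varepsilon/4$ and $\rho=s^{-2}$, and work on the event of Theorem~\ref{theo:main}.

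Let $r$ be the number of singular values of $\bm G:=\bA\hat\bG^{1/2}$ that are at least $1$. Intersect the span of the corresponding left singular vectors with the orthogonal complement of the range of $\bA_\cS$. This gives a subspace of dimension at least $r-k$, on which $\bm b^\T\bR_\star\bm b=\|\bm b\|^2\le\frac12\bm b^\T\hat\bR\bm b$. So $\hat\bR^{-1/2}\bR_\star\hat\bR^{-1/2}$ has at least $r-k$ eigenvalues that are at most $1/2$, and \eqref{eq:cov} gives $r\le k+\varepsilon N$.

Strong rank-revealing QR factorization \cite{GE}, with parameter $f=2$, selects in polynomial time a set $\hat\cS$ of $r$ columns of $\bm G$ with the following property. If $\bm\Pi$ is the orthogonal projector onto their span, then $\|(\bI-\bm\Pi)\bm G\|$ is at most $\sqrt{1+4r(N-r)}$ times the $(r+1)$th singular value of $\bm G$, which is taken to be zero if it does not exist. Hence $\|(\bI-\bm\Pi)\bm G\|\le2N$, and \eqref{eq:dom} gives
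\begin{align}
\label{eq:span}
\|(\bI-\bm\Pi)\bA\diag(\bs)\|\le2Ns\sqrt{\lambda'}=\zeta .
\end{align}
Let $\tilde\bx$ be a least squares solution of $\bA\bx=\by$ supported on $\hat\cS$. Its residual is $(\bI-\bm\Pi)\by$, so (i) follows.

For (ii), suppose that $n\in\cS\setminus\hat\cS$. The hypothesis, applied to vectors supported on $\hat\cS\cup\{n\}$, gives $\|(\bI-\bm\Pi)\bm a_n\|\ge\nu$. Then \eqref{eq:span} gives $\sigma_n\nu\le\zeta$, a contradiction. Thus $\cS\subset\hat\cS$. Since $\bA_{\hat\cS}$ is injective, $\tilde\bx=\bx^\star$.
\end{proof}

For Gaussian amplitudes, exact recovery requires the $k$ columns of $\bA_\cS$ to be independent, even when $\cS$ is known. The next example shows that slightly more than $k$ rows suffice for a small perturbation of any matrix.

\begin{exmp}
Let $k+2\varepsilon N\le M\le N$ and $\bA=\bA_0+\vartheta\bm W$, where $\|\bA_0\|\le1$, $\vartheta\in(0,1]$, and $\bm W$ has independent standard Gaussian entries. Put $a:=8^{-1/\varepsilon}$. The distance from one column to the span of at most $k+\varepsilon N$ others is the norm of a shifted Gaussian vector of dimension $D\ge\varepsilon N$. Bounding its density shows that this distance is below $a\vartheta$ with probability at most $a^D\le8^{-N}$. There are at most $4^N$ choices of the columns. So, with probability at least $1-2^{-N}$,
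\begin{align*}
\|\bA\bx\|\ge a\vartheta\max_n|x_n|\ge a\vartheta\|\bx\|/\sqrt N
\end{align*}
whenever $|\supp(\bx)|\le k+\varepsilon N+1$. Moreover, $\|\bA\|=O(\sqrt N)$ with high probability. For fixed $\varepsilon$, and for $\vartheta$, $\delta$, and $\min_{n\in\cS}\sigma_n$ at least inverse polynomial in $N$, Theorem~\ref{theo:sparse} thus gives exact recovery with $\ell=O(\log^3N)$.
\end{exmp}

\begin{rmrk}
Minimizing the LOP penalty subject to $\bA\bx=\by$ does not have property (ii). For every value of its tuning parameter, the penalty lies between $\sum_n|x_n|$ and $\sqrt N\|\bx\|$ \cite{KK}. Suppose that the columns outside $\cS$ span $\mathbb R^M$, and multiply the columns in $\cS$ by a small $\theta>0$. This creates a second solution of norm $O(\theta)\|\bx^\star\|$, which has a smaller penalty than $\bx^\star$. In Theorem~\ref{theo:sparse}, the same change replaces $\nu$ by at worst $\theta\nu$, which affects $\ell$ only through $\log(1/\theta)$.
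\end{rmrk}

Take $\bs\in\{0,1\}^N$ with random signs, and any matrix with entries in $\{0,1\}$ and $M=O(N)$ rows. For fixed $\varepsilon$ and $\delta$, Theorem~\ref{theo:sparse}(i) finds a vector with at most $k+\varepsilon N$ nonzeros and residual below $1$, once the blocks have length of order $\log^3N$. With all signs positive, even much longer blocks do not make this task tractable. We show this by a gap version of Natarajan's reduction \cite{Natarajan}.

\begin{prop}
\label{prop:hard}
There is $\varepsilon_1>0$ such that the following task is NP-hard for every fixed $a<1$. One is given a $\{0,1\}$-matrix $\bA$ with $M=O(N)$ rows, a partition into blocks of length at least $N^a$, and $\by=\bA\bx^\star$, where $\bx^\star$ is the indicator of an unknown union of these blocks and has $k$ nonzeros. One must find $\tilde\bx$ with $|\supp(\tilde\bx)|\le k+\varepsilon_1N$ and $\|\bA\tilde\bx-\by\|<1$.
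\end{prop}
\begin{proof}
Consider three-dimensional matching on $3q$ elements, each contained in at most $B$ triples. There are constants $B$ and $\varepsilon_0>0$ for which it is NP-hard to distinguish instances with $q$ disjoint triples from those with at most $(1-\varepsilon_0)q$ disjoint triples \cite{Petrank}. Let $\bA_0$ be the incidence matrix of elements and triples. It has $N_0\le Bq$ columns, and we may assume $N_0\ge q$. Take an integer $b\ge1$ with $b/(b+1)\ge a$, and put $\ell:=N_0^b$, $\bA:=\bA_0\otimes\bI_\ell$, and $\by:=\bm1$. A perfect matching with indicator $\bx_0$ gives the admissible signal $\bx^\star=\bx_0\otimes\bm1_\ell$, with $k=q\ell$.

Conversely, suppose that $\tilde\bx$ meets both requirements with $k=q\ell$. It splits into $\ell$ interleaved subvectors, and the support of each is a family of triples that covers all elements. One of these families has $q+t$ triples, with $t\le\varepsilon_1Bq$. When its triples are listed, each one that meets an earlier one adds at most two new elements, so at most $3t$ of them do. The remaining triples, at least $q-2t$ in number, are disjoint. For $\varepsilon_1:=\varepsilon_0/(3B)$, this exceeds $(1-\varepsilon_0)q$. A solver for the task would therefore distinguish the two cases.
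\end{proof}

\section{Application to channel estimation in MIMO systems}
\subsection{Problem formulation}
Following \cite{KCY}, let $\bm a(\theta_1),\ldots,\bm a(\theta_N)\in\mathbb C^M$ be the responses of an array on a grid of angles, and let $\bA_{\mathrm c}$ be the matrix with these columns. For an APS $\bm f\in[0,\infty)^N$, the channel is $\bm h\sim\mathcal{CN}(\bm0,\bm S)$, where
\begin{align*}
\bm S:=\sum_nf_n\,\bm a(\theta_n)\bm a(\theta_n)^{\mathsf H}.
\end{align*}
We assume that this grid model is exact. The receiver observes $\bm h+\bm n$, with independent noise $\bm n\sim\mathcal{CN}(\bm0,s^2\bI)$ of known variance. If $\bm f$ were known, the minimum mean squared error for $\bm h$ would be
\begin{align*}
\mathrm{mmse}:=s^2\tr\bigl[\bm S(\bm S+s^2\bI)^{-1}\bigr].
\end{align*}
The usual approach first estimates the APS from a sample covariance matrix of many snapshots \cite{KCY,Yang}.

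\subsection{Guarantee for a single snapshot}
\begin{coro}
\label{coro:mimo}
Suppose that $(\sqrt{f_n})_n$ is $\ell$-clustered, that $\|\bA_{\mathrm c}\|^2\max_nf_n\le\rho s^2$ for a known $\rho\ge1$, and that \eqref{eq:length} holds with $2N$ inside the logarithm. For any array with $\bA_{\mathrm c}\ne\bm O$, one can compute from the single snapshot $\bm h+\bm n$, in randomized polynomial time, an estimate $\hat{\bm h}$ such that
\begin{align*}
\|\hat{\bm h}-\bm h\|^2\le\mathrm{mmse}+\varepsilon Ns^2
\end{align*}
with probability at least $1-\delta$.
\end{coro}
\begin{proof}
Write $\bm h=\bA_{\mathrm c}\bm b$ with independent $b_n\sim\mathcal{CN}(0,f_n)$. Interleave real and imaginary parts, divide the observation by $s/\sqrt2$, and normalize the matrix by $\|\bA_{\mathrm c}\|$. This gives \eqref{eq:model} in dimension $2N$, in which each variance $\|\bA_{\mathrm c}\|^2f_n/s^2$ occurs twice in succession. The resulting $\bs$ is $\ell$-clustered, and $d_\star=2\,\mathrm{mmse}/s^2$. Multiplying \eqref{eq:pred} by $s^2/2$ proves the claim.
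\end{proof}

When the grid size $N$ is proportional to the number $M$ of antennas, the excess error per antenna is $O(\varepsilon s^2)$. Wide clusters can thus take the place of repeated snapshots, without Toeplitz structure or any separation between the clusters.

\end{document}
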